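\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand\setA{\mathscr{A}}
\newcommand\setW{\mathscr{W}}
\newcommand\setV{\mathscr{V}}
\newcommand\setE{\mathscr{E}}
\newcommand\bR{\mathbb{R}}
\newcommand\bC{\mathbb{C}}
\newcommand\bK{\mathbb{K}}
\newcommand\bZ{\mathbb{Z}}
\newcommand\tp{\mathtt{t}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Permutable pairs with many spectrum maximizing products]
{On open sets of high-dimensional permutable pairs with many spectrum maximizing products}
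\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kozyakin observed that if a similarity interchanges two matrices, then their spectrum maximizing products of odd length come in twos. We show that the same symmetry can force far more ties. Let $S$ be a hyperplane reflection. For every $k\ge1$ and $d\ge 2\cdot7^{k}-1$ there is a nonempty open set of real $d{\times}d$ matrices $A$ for which $\{A,SAS\}$ has exactly $2^{k}$ spectrum maximizing products. They split into two halves with distinct factor multiplicities. For complex matrices we determine all finite sets of products that occur in this way in every sufficiently large dimension. If instead both eigenvalues of the involution $S$ are multiple, and the dimension is large compared with the lengths of the products, then Kozyakin's ties are the only ones that can persist on an open set.
\end{abstract}

\maketitle

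\section{Introduction}\label{S:intro}

Let $\setA=\{A_{0},A_{1}\}$ be a pair of $d{\times}d$ matrices over $\bK=\bR$ or $\bK=\bC$. A word $\nu=(\nu_{1},\ldots,\nu_{n})\in\{0,1\}^{n}$ defines the product $A_{\nu}=A_{\nu_{n}}\cdots A_{\nu_{1}}$. The largest growth rate of these products is the \emph{joint spectral radius}~\cite{RS}
\[
 \rho(\setA)=\lim_{n\to\infty}\max_{\nu\in\{0,1\}^{n}}\|A_{\nu}\|^{1/n}
 =\sup_{n\ge1}\max_{\nu\in\{0,1\}^{n}}\rho(A_{\nu})^{1/n},
\]
where $\rho(A_{\nu})$ is the usual spectral radius. The second equality is the Berger--Wang theorem~\cite{BW}. The supremum need not be attained~\cite{BM}.

\begin{definition}
A word is \emph{primitive} if it is not a power of a shorter word. A \emph{necklace} is a primitive word considered up to rotation. A product $A_{\nu}$ is \emph{spectrum maximizing} if $\nu$ is primitive and $\rho(A_{\nu})^{1/n}=\rho(\setA)$. Such products are always counted up to rotation of $\nu$.
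\end{definition}

Usually a tie between two spectrum maximizing products disappears when the matrices are perturbed. Two kinds of persistent ties are known. Bochi and Laskawiec~\cite{BL} found an open set of pairs of $2{\times}2$ matrices with exactly two spectrum maximizing products, which are mirror images of each other. For regions where uniqueness is generic, see~\cite{Las}. Kozyakin~\cite{Koz}, building on an idea of Plischke and Wirth~\cite{PW}, studied \emph{permutable} pairs $\{A,B\}$, whose members are interchanged by a similarity $\tau(X)=S^{-1}XS$. For such a pair a product ties with its image under $\tau$. If the length is odd, the two contain different numbers of factors $A$. He proved that this happens for $BAA$ and $BBA$ in an explicit real $2{\times}2$ family.

In both cases the number of products is two. This leaves three questions about permutable pairs. Does $\tau$ account for all persistent ties? Is the number of tied products bounded? Which sets of products can tie? An identity between spectra does not settle these questions, because the tied products must also beat all other products. For instance, Horowitz~\cite{Hor} found arbitrarily large families of words with equal traces on $\mathrm{SL}_{2}$, but the open sets in~\cite{BL} have only two maximizing products.

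We answer these questions when the dimension is allowed to be large compared with the lengths of the products. If $S$ is a hyperplane reflection, the number of persistent spectrum maximizing products is unbounded as $d$ grows, already for real matrices (Theorem~\ref{thm:real}). For complex matrices we describe all sets that occur in large dimensions (Corollary~\ref{cor:class}). For all other involutions $S$, the symmetry $\tau$ is the only source of such ties (Theorem~\ref{thm:nec}). Openness always refers to the class of permutable pairs, not to the space of all pairs.

As in~\cite{Koz}, maximality is proved by constructing an \emph{extremal norm}, that is, a norm in which both matrices have operator norm at most $\rho(\setA)$. Ours is Euclidean rather than polygonal. It comes from a linear filter whose gain reaches $1$ only at $n$th roots of unity. The phases of the filter at these points are free parameters, and we use them to select the maximizing products.

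Section~\ref{sec:main} states the results. Section~\ref{sec:example} constructs the pairs. Section~\ref{sec:proofs} proves the auxiliary lemmas and Theorem~\ref{thm:nec}.

\section{Main results}\label{sec:main}

If a permutable pair is irreducible over $\bC$, then $S^{2}$ is scalar by Schur's lemma, so a complex multiple of $S$ is an involution. We therefore study the pairs
\begin{equation}\label{eq:pair}
 \setA=\{A,B\},\qquad B=SAS,\qquad S=\diag(-I_{r},I_{d-r}),\quad 1\le r\le d/2,
\end{equation}
parametrized by $A\in\bK^{d\times d}$. The case $r=1$ is that of a hyperplane reflection.

It is convenient to record a product by the places where its factors change. Put
\[
 A_{0}=A,\quad A_{1}=B,\qquad C_{0}=A,\quad C_{1}=SA .
\]
Indices of a word are read modulo its length. Let $M(w)=\{t:w_{t}=1\}$, and call $|M(w)|$ the \emph{weight} of $w$. Since $A_{i}=S^{i}AS^{i}$, we have
\[
 S^{\nu_{1}}A_{\nu}S^{\nu_{1}}=C_{\sigma},\qquad \sigma_{t}=\nu_{t}+\nu_{t+1}\bmod 2 .
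\]
The necklace $w$ of which $\sigma$ is a power is the \emph{switching necklace} of $A_{\nu}$. A necklace of length $n$ and even weight is the switching necklace of exactly two primitive products. They have length $n$ and are interchanged by $\tau$. A necklace of odd weight belongs to exactly one primitive product, of length $2n$.

The pairs $\{A,B\}$ and $\{C_{0},C_{1}\}$ thus have the same joint spectral radius. A primitive product is spectrum maximizing for $\{A,B\}$ if and only if its switching necklace lies in the set
\[
 \setW(A)=\{w:\ C_{w}\text{ is spectrum maximizing for }\{C_{0},C_{1}\}\}.
\]

For a word $v$ of length $N-1\ge0$ and a nonempty word $x=(x_{1},\ldots,x_{s})$, let
\[
 v\diamond x=v\,x_{1}\,v\,x_{2}\cdots v\,x_{s}.
\]
The letters of $x$ occupy the positions divisible by $N$. Let $\tilde v$ denote $v$ read backwards.

\begin{definition}
A \emph{block reversal} replaces $v\diamond x$ by $\tilde v\diamond x$. Two words are \emph{equivalent}, $w\sim w'$, if they are connected by rotations and block reversals. For a necklace $w$, the set $[w]$ of necklaces equivalent to it is its \emph{reversal class}.
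\end{definition}

For $s=1$ a block reversal gives the mirror image. For $s>1$ it reverses the blocks but keeps the order of the letters between them.

\begin{theorem}\label{thm:real}
Let $r=1$, $k\ge1$ and $d\ge2\cdot7^{k}-1$. There is a nonempty open set of matrices $A\in\bR^{d\times d}$ for which the pair~\eqref{eq:pair} has exactly $2^{k}$ spectrum maximizing products. All have length $7^{k}$. For some $p\ne q$, half of them have $p$ factors $A$ and $q$ factors $B$, and the other half have $q$ factors $A$ and $p$ factors $B$.
\end{theorem}

\begin{theorem}\label{thm:complex}
Let $r=1$, let $w$ be any necklace of length $n$, and let $d\ge\max\{2,2n-1\}$. Then $\setW(A)=[w]$ on a nonempty open set of matrices $A\in\bC^{d\times d}$.
\end{theorem}

\begin{theorem}\label{thm:nec}
Let $w,w'$ be necklaces of lengths $n,n'$, and let $d>2nn'$. Suppose that $w,w'\in\setW(A)$ on a nonempty open set of matrices $A\in\bK^{d\times d}$. If $r=1$, then $w\sim w'$. If $r\ge2$, then $w=w'$.
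\end{theorem}

\begin{corollary}\label{cor:class}
Let $r=1$ and let $\setW$ be a finite nonempty set of necklaces. The equality $\setW(A)=\setW$ holds on a nonempty open subset of $\bC^{d\times d}$ for every sufficiently large $d$ if and only if $\setW$ is a reversal class. The number of spectrum maximizing products is then a power of two.
\end{corollary}

The corollary follows from Theorems~\ref{thm:complex} and~\ref{thm:nec} and the lemma below. Let $\zeta=e^{2\pi i/n}$. For $h=(h_{j})_{j\in\bZ_{n}}$, let $H$ be the circulant matrix with eigenvalue $h_{j}$ on the vector $(\zeta^{jt})_{t}$. Write $H[X,Y]$ for the submatrix with rows $X$ and columns $Y$, and $H[X]=H[X,X]$. To a word $w$ of length $n$ we attach the polynomial
\[
 P_{w}(h)=\det H[M(w)] .
\]
It is homogeneous of degree $|M(w)|$ and satisfies $P_{w}(1,\ldots,1)=1$. It is also \emph{multi-affine}, that is, of degree at most one in each variable; see~\eqref{eq:PF}.

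\begin{lemma}\label{lem:words}
Let $w,w'$ be words of length $n$, with $w$ primitive. The following are equivalent, and imply that $w'$ is primitive:
\begin{enumerate}[\upshape(a)]
\item $w\sim w'$;
\item $C_{w}$ and $C_{w'}$ have the same characteristic polynomial for all square matrices $C_{0},C_{1}$ with $\rank(C_{1}-C_{0})\le1$;
\item $P_{w}=P_{w'}$.
\end{enumerate}
The number of necklaces in $[w]$ is a power of two. If $n\ge2$, then $P_{w}$ is irreducible over $\bC$ and depends on every variable.
\end{lemma}

This auxiliary lemma is a cyclic counterpart of the theorem of Billera, Thomas and van Willigenburg on equal ribbon Schur functions~\cite[Thm.~4.1]{BTW}. The operation $\diamond$ and the reversals are theirs, in a different notation. In Section~\ref{ssec:words} we derive the lemma from Loewy's theorem on principal minors~\cite{Loe}.

\section{Basic examples}\label{sec:example}

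Throughout this section $r=1$. We first construct a pair with an explicit extremal norm and then perturb it. The perturbation step is a variant of the robustness of dominant products; compare~\cite{GP,BL}. It is proved in Section~\ref{ssec:stab}.

\begin{lemma}\label{lem:stab}
Let $\|C_{0}\|,\|C_{1}\|\le1$ in some norm on $\bC^{d}$. Let $\setV\subset\{0,1\}^{n}$ be nonempty and closed under rotation. Suppose that
\begin{enumerate}[\upshape(i)]
\item if $\xi_{t+1}=C_{w_{t}}\xi_{t}$ and $\|\xi_{t}\|=1$ for all $t\in\bZ$, then $(w_{t})$ is the periodic extension of a word in $\setV$;
\item for $w\in\setV$, the number $1$ is a simple eigenvalue of $C_{w}$, and all other eigenvalues have modulus less than $1$.
\end{enumerate}
Then every pair close enough to $(C_{0},C_{1})$ has a spectrum maximizing product, and the word of each such product has a power in $\setV$.
\end{lemma}

\subsection{Extremal norm construction}\label{ssec:norm}
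Let $n\ge2$, and let $G$ be a circulant matrix over $\bK$, written $(Gu)_{t}=\sum_{j\in\bZ_{n}}G_{j}u_{t-j}$. Its eigenvalues are $\gamma_{l}=\sum_{j}G_{j}\zeta^{-jl}$. Call $w\in\{0,1\}^{n}$ \emph{admissible} if the system
\begin{equation}\label{eq:adm}
 u_{t}=(-1)^{w_{t}}(Gu)_{t},\qquad t\in\bZ_{n},
\end{equation}
has a nonzero solution $u\in\bC^{n}$.

\begin{lemma}\label{lem:filter}
Suppose that $|\gamma_{l}|\le1$ for all $l$ and that the $\gamma_{l}$ are not all equal. Suppose that the set $\setV$ of admissible words is nonempty and that all its words have the same weight. Then for every $d\ge2n-1$ there is a companion matrix $A\in\bK^{d\times d}$ such that $(A,SA)$ and $\setV$ satisfy the hypotheses of Lemma~\ref{lem:stab}.
\end{lemma}

\begin{proof}
A nonzero solution of~\eqref{eq:adm} has no zero entries. Otherwise we could change the corresponding letter of $w$ and obtain an admissible word of another weight. In particular, for $w\in\setV$ the solution space is one-dimensional.

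Define a polynomial by Fej\'er interpolation:
\[
 g(z)=\sum_{j=1}^{2n-1}g_{j}z^{j},\qquad g_{j}=\Bigl(1-\frac{|j-n|}{n}\Bigr)G_{j\bmod n}.
\]
For $|z|=1$ we have
\[
 g(z)=z^{n}\sum_{l\in\bZ_{n}}\gamma_{l}\,\varphi(\zeta^{l}z),\qquad
 \varphi(z)=\frac{|1+z+\cdots+z^{n-1}|^{2}}{n^{2}},\qquad \sum_{l}\varphi(\zeta^{l}z)=1 .
\]
If $z^{n}\neq1$, all the weights $\varphi(\zeta^{l}z)$ are positive. Hence $|g|\le1$ on the unit circle, with strict inequality when $z^{n}\ne1$. By the Fej\'er--Riesz theorem there is a polynomial $f$ of degree at most $2n-2$ with $|f|^{2}+|g|^{2}=1$ on the circle. After multiplying $f$ by a power of $z$, we may assume that $\deg f=d$.

Let $A$ have first row $(g_{1},\ldots,g_{d})$, where $g_{j}=0$ for $j\ge2n$, ones on the subdiagonal, and zeros elsewhere. For a scalar sequence $u$ put
\[
 \xi_{t}=(u_{t-1},\ldots,u_{t-d})^{\tp},\qquad y_{t}=\sum_{j}g_{j}u_{t-j},\qquad e_{t}=\sum_{j}f_{j}u_{t-j}.
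\]
The equation $\xi_{t+1}=C_{w_{t}}\xi_{t}$ then says that $u_{t}=(-1)^{w_{t}}y_{t}$.

Given $\xi_{0}$, extend its entries by zeros to a sequence $u$ and define
\[
 \|\xi_{0}\|^{2}=\sum_{t\ge0}\bigl(|y_{t}|^{2}+|e_{t}|^{2}\bigr).
\]
This form is positive definite: if $u_{s}$ is the last nonzero term, then $s+d\ge0$ and $e_{s+d}\ne0$. For any finitely supported $u$, Parseval's identity applied to the part of $u$ before time $t$ gives
\[
 \sum_{s<t}|u_{s}|^{2}=\sum_{s<t}\bigl(|y_{s}|^{2}+|e_{s}|^{2}\bigr)+\|\xi_{t}\|^{2}.
\]
Therefore $\|\xi_{t+1}\|^{2}-\|\xi_{t}\|^{2}=|u_{t}|^{2}-|y_{t}|^{2}-|e_{t}|^{2}$. Along trajectories this becomes
\begin{equation}\label{eq:energy}
 \|\xi_{t+1}\|^{2}=\|\xi_{t}\|^{2}-|e_{t}|^{2},
\end{equation}
so $\|C_{0}\|,\|C_{1}\|\le1$.

Suppose that $\|\xi_{t}\|=1$ for all $t\in\bZ$. By~\eqref{eq:energy}, $u$ is a bounded two-sided solution of the recurrence $e_{t}=0$. It is thus a combination of sequences $z^{-t}$ with $f(z)=0$ and $|z|=1$. These $z$ satisfy $z^{n}=1$, so $u$ is $n$-periodic. For $n$-periodic $u$ we have $y=Gu$. Hence $(w_{1},\ldots,w_{n})\in\setV$ and $u$ has no zeros. The signs $(-1)^{w_{t}}=u_{t}/y_{t}$ are then $n$-periodic, which proves~(i).

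Let $w\in\setV$. A solution of~\eqref{eq:adm} gives a fixed vector of $C_{w}$. Conversely, an eigenvector with a unimodular eigenvalue generates a two-sided trajectory of constant norm. By the previous paragraph it comes from a solution of~\eqref{eq:adm}, and the eigenvalue is $1$. This eigenspace is one-dimensional, and a contraction has no nontrivial Jordan block at $1$. This proves~(ii).
\end{proof}

Our task is now finite-dimensional. Suppose that the eigenvalues of $G$ are as in Lemma~\ref{lem:filter}, that $w$ is primitive, and that
\begin{equation}\label{eq:goal}
 \text{$w$ is admissible, and every admissible word is equivalent to $w$.}
\end{equation}
Equivalent words have the same weight. By Lemmas~\ref{lem:filter} and~\ref{lem:stab}, $\emptyset\ne\setW(A')\subset[w]$ for every $A'$ near $A$. Since $SA'-A'$ has rank at most one, Lemma~\ref{lem:words} gives $\setW(A')=[w]$.

We shall achieve~\eqref{eq:goal} at a generic real point of a hypersurface.

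\begin{lemma}\label{lem:zeros}
Let $\Phi$ be a real multi-affine polynomial that is irreducible over $\bC$. Every polynomial that vanishes at all real zeros of $\Phi$ is divisible by $\Phi$. Hence, given finitely many polynomials not divisible by $\Phi$, there is a real zero of $\Phi$ at which none of them vanishes.
\end{lemma}

\begin{proof}
Write $\Phi=az+b$, where $z$ is one of the variables and $a\ne0$. Given $R$, division yields $a^{j}R=\Phi R_{1}+R_{0}$ with $R_{0}$ independent of $z$. If $R$ vanishes at the real points where $z=-b/a$, then $R_{0}=0$, and so $\Phi\mid R$. For the last assertion apply this to the product of the given polynomials.
\end{proof}

\subsection{Selection of parameters: the complex case}
We prove Theorem~\ref{thm:complex}. If $n=1$, take a real unit vector $\xi\perp S\xi$. Put $A=\xi\xi^{\tp}$ for $w=0$ and $A=S\xi\xi^{\tp}$ for $w=1$. Lemma~\ref{lem:stab} then applies with the standard Euclidean norm and $\setV=\{w\}$.

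Let $n\ge2$. For real $h$ put $G=(iH+I)(iH-I)^{-1}$, which is a unitary circulant. The substitution $u=(iH-I)p$ turns~\eqref{eq:adm}, for a word $w'$, into
\begin{equation}\label{eq:p}
 p_{t}=0\quad\text{for } t\notin M(w'),\qquad (Hp)_{t}=0\quad\text{for } t\in M(w').
\end{equation}
So $w'$ is admissible if and only if $P_{w'}(h)=0$.

If $P_{w}$ divides $P_{w'}$, the quotient is constant, because $P_{w}$ depends on every variable and $P_{w'}$ is multi-affine. Then $P_{w}=P_{w'}$ and $w'\sim w$. By Lemma~\ref{lem:zeros} we can choose a real zero $h$ of $P_{w}$ such that $P_{w'}(h)\ne0$ for all $w'\not\sim w$. This gives~\eqref{eq:goal}.

Finally, the $\gamma_{l}$ are not all equal. Otherwise $h$ would be constant, and $P_{w}(h)=0$ would force $h=0$. The word $11\cdots1$ would then be admissible, although it is not equivalent to $w$. \qed

\subsection{Selection of parameters: the real case}\label{ssec:real}
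We prove Theorem~\ref{thm:real}. A real $G$ requires $h_{-j}=-h_{j}$. This removes half of the parameters, and Lemma~\ref{lem:words} no longer identifies the competing words directly. We first recover their block structure by an arithmetic argument.

Let $n=7^{k}=7N$. For $1\le t\le n$ put $w_{t}=1$ if $t<n$ and the last nonzero digit of $t$ in base $7$ is $1$ or $2$. Put $w_{t}=0$ otherwise. Then
\[
 w=v\diamond x,\qquad x=1100000,
\]
where $v$ has length $N-1$ and even weight $m=(N-1)/3$. The weight of $w$ is $7m+2$, and $m\equiv2\pmod 7$ if $k\ge2$. A proper power whose length is a power of $7$ has weight divisible by $7$. Hence $w$, $v0$ and $v1$ are primitive.

Let $h$ be real with $h_{-j}=-h_{j}$, so that $H^{\tp}=\overline H=-H$. Define a real circulant $G$ by
\[
 \gamma_{j}=\frac{ih_{j}+1}{ih_{j}-1}\quad\text{if }7\nmid j,\qquad \gamma_{j}=0\quad\text{if }7\mid j .
\]
These eigenvalues are as required in Lemma~\ref{lem:filter}. Put $h^{(a)}=(h_{a+7l})_{l\in\bZ_{N}}$. The matrix $G$ depends only on the $3N$ independent variables $h^{(1)},h^{(2)},h^{(3)}$.

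Let $\omega=\zeta^{N}=e^{2\pi i/7}$ and
\[
 \setE_{a}=\{p\in\bC^{n}:\ p_{t+N}=\omega^{a}p_{t}\},\qquad \setE=\setE_{1}\oplus\cdots\oplus\setE_{6}.
\]
Thus $\setE$ consists of the vectors with zero sum on each residue class modulo $N$. For a solution of~\eqref{eq:adm}, the vectors $u$ and $Gu$ have the same Euclidean length, so $u\in\setE$. Hence $w'$ is admissible if and only if~\eqref{eq:p} has a nonzero solution $p\in\setE$. This condition does not involve $h^{(0)}$.

\smallskip
\emph{Step 1: words of the form $v'\diamond x$.}
For a word $v'$ of length $N-1$ define
\begin{equation}\label{eq:Phi}
 \Phi_{v'}=\sum_{a=1}^{3}\sin\frac{2\pi a}{7}\;P_{v'1}(h^{(a)})\prod_{b\in\{1,2,3\}\setminus\{a\}}P_{v'0}(h^{(b)}),
 \qquad \Delta_{v'}=\prod_{a=1}^{3}P_{v'0}(h^{(a)}).
\end{equation}
We claim that if $\Delta_{v'}(h)\ne0$, then $v'\diamond x$ is admissible exactly when $\Phi_{v'}(h)=0$.

The equations~\eqref{eq:p} with $N\nmid t$ are invariant under the shift by $N$, so they can be solved in each $\setE_{a}$ separately. Multiplication by $\zeta^{-at}$ identifies $\setE_{a}$ with the $N$-periodic vectors. It turns $H$ into the circulant with eigenvalues $h^{(a)}$. For $a=1,2,3$ the solutions in $\setE_{a}$ are therefore the multiples of one vector $\psi^{a}$ with $\psi^{a}_{0}=1$. By the Schur complement formula,
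\[
 \eta_{a}:=(H\psi^{a})_{0}=P_{v'1}(h^{(a)})/P_{v'0}(h^{(a)})\in\bR .
\]
Complex conjugation gives the same description for $-a$, with $\eta_{-a}=-\eta_{a}$.

So $p=\sum_{a\ne0}c_{a}\psi^{a}$. On the multiples of $N$ this vector has zero sum, and it must vanish except at $N$ and $2N$. Up to a factor, this forces $c_{a}=(\omega^{-a}-\omega^{-2a})/7$. For these coefficients
\[
 (Hp)_{N}=(Hp)_{2N}=\frac{2i}{7}\sum_{a=1}^{3}\eta_{a}\sin\frac{2\pi a}{7}=\frac{2i}{7}\,\frac{\Phi_{v'}}{\Delta_{v'}},
\]
which proves the claim.

\smallskip
\emph{Step 2: $\Phi:=\Phi_{v}$ is irreducible and depends on all $3N$ variables.}
The polynomial $\Phi$ is real, multi-affine and homogeneous of degree $3m+1$. For $k=1$ it is a linear form with nonzero coefficients. Let $k\ge2$. The part of $\Phi$ of highest degree in $h^{(1)}$ is a nonzero multiple of
\begin{equation}\label{eq:top}
 P_{v1}(h^{(1)})\,P_{v0}(h^{(2)})\,P_{v0}(h^{(3)}).
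\end{equation}
By Lemma~\ref{lem:words}, these three factors are irreducible and depend on all their variables.

Suppose that $\Phi$ is a product of two nonconstant polynomials. They are homogeneous and have no common variable. By~\eqref{eq:top}, each group $h^{(a)}$ belongs entirely to one of them. One of the two thus depends on a single group, and $\Phi$ is homogeneous in that group. But by~\eqref{eq:Phi}, $\Phi$ has terms of degrees $m$ and $m+1$ in each group, a contradiction.

\smallskip
Admissibility of $w'$ means that all maximal minors of the system~\eqref{eq:p} on $\setE$ vanish. Call $w'$ \emph{persistent} if they are all divisible by $\Phi$. Note that $\Phi$ divides no $\Delta_{v'}$, since each factor of $\Delta_{v'}$ involves one group only. By Step~1 and Lemma~\ref{lem:zeros}, $w$ is persistent. By the same lemma there is a real zero of $\Phi$ at which only persistent words are admissible. To obtain~\eqref{eq:goal}, it remains to show that every persistent word $w'$ is equivalent to $w$.

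\smallskip
\emph{Step 3: a Fourier coefficient of a persistent word.}
Let $M'=M(w')$ and $\ell=|M'|$. A solution $p\in\setE$ of~\eqref{eq:p} has zero sum, so $\ell\ge2$. If $\ell$ is even, let $Q$ be the Pfaffian of $nH[M']$. If $\ell$ is odd, first border this skew-symmetric matrix by a column of ones and a row of minus ones. In both cases $p$ gives a kernel vector. Thus $Q$ vanishes at every real zero of $\Phi$, for all values of $h^{(0)}$.

Put $z_{j}=(\zeta^{jt})_{t\in M'}$. Then
\[
 nH[M']=\sum_{j=1}^{(n-1)/2}h_{j}\bigl(z_{j}z_{-j}^{\tp}-z_{-j}z_{j}^{\tp}\bigr).
\]
Expanding the exterior power of this two-form shows that $Q$ is multi-affine. The coefficient of $h_{j_{1}}\cdots h_{j_{s}}$, where $s=\lfloor\ell/2\rfloor$, is the determinant with columns $z_{j_{1}},z_{-j_{1}},\ldots,z_{j_{s}},z_{-j_{s}}$, followed by $z_{0}$ if $\ell$ is odd. Lemma~\ref{lem:zeros} and Step~2 now give
\begin{equation}\label{eq:Q}
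 Q=\Phi\cdot\Psi(h^{(0)})
\end{equation}
for some polynomial $\Psi$.

Let $J$ be the set of positive integers among $\ell-1,\ell-3,\ldots$, and write $h^{J}=\prod_{j\in J}h_{j}$. Up to a unimodular factor, the coefficient of $h^{J}$ in $Q$ is the Vandermonde determinant of the distinct numbers $\zeta^{2t}$, $t\in M'$. It is therefore nonzero. By~\eqref{eq:Q}, exactly $3m+1$ elements of $J$ are not divisible by $7$. Since $m$ is even, the interval $[1,7m]$ contains $3m$ such integers of each parity. It follows that
\[
 \ell=7m+2\quad\text{or}\quad\ell=7m+3 .
\]

Obtain $J'$ from $J$ by replacing $\ell-1$ with $\ell+1$. Since $\ell+2\le n$, the monomial $h^{J'}$ is again a product of independent variables. The ratio of the two determinants is given by Weyl's formula for the character of $\mathrm{GL}_{\ell}$ with highest weight $(1,0,\ldots,0,-1)$:
\begin{equation}\label{eq:ratio}
 \frac{\text{coefficient of }h^{J'}\text{ in }Q}{\text{coefficient of }h^{J}\text{ in }Q}=|\alpha'|^{2}-1,
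 \qquad \alpha'=\sum_{t\in M'}\zeta^{2t}.
\end{equation}
The two monomials contain the same variables from $h^{(0)}$. By~\eqref{eq:Q}, the ratio~\eqref{eq:ratio} depends only on $\Phi$ and $\ell$.

We compute it up to sign. The set $\pm(J\setminus\{\ell-1\})$ meets each nonzero class modulo $7$ in $m$ consecutive terms of a progression with difference $14$. Each of $\ell-1$ and $\ell+1$ extends one of these progressions by one term. The coefficients of $P_{v0}$ and $P_{v1}$ are principal minors of circulants, see~\eqref{eq:PF}. They do not change when the index set is translated or negated. Hence~\eqref{eq:Phi} gives
\[
 |\alpha'|^{2}=1\pm\frac{\sin(2\pi(\ell+1)/7)}{\sin(2\pi(\ell-1)/7)} .
\]
For $\ell=7m+3$ the right side is $1\pm2\cos(4\pi/7)$. Depending on the sign, it has the negative Galois conjugate $1+2\cos(6\pi/7)$ or $1-2\cos(2\pi/7)$. But all conjugates of $|\alpha'|^{2}$ are nonnegative, because $\mathbb{Q}(\zeta)$ is abelian over $\mathbb{Q}$. So $\ell=7m+2$.

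The word $w$ is itself persistent and has the same weight. Applying~\eqref{eq:ratio} to both words, we obtain
\[
 |\alpha'|=|\alpha|,\qquad \alpha=\sum_{t\in M(w)}\zeta^{2t}=\omega^{2}+\omega^{4}.
\]

\smallskip
\emph{Step 4: persistent words are equivalent to $w$.}
The number $\alpha$ is a unit of $\bZ[\zeta]$. Hence $\alpha'/\alpha$ is an algebraic integer whose conjugates all have modulus $1$. By Kronecker's theorem it is a root of unity, so $\alpha'=\pm\zeta^{2j}\alpha$ for some $j$. The minimal polynomial of $\zeta^{2}$ is $1+z^{N}+\cdots+z^{6N}$. Therefore the integer vector
\[
 w'\mp(\delta_{j+N}+\delta_{j+2N})
\]
is $N$-periodic, where $\delta_{t}$ is the $t$th coordinate vector. Its sum $\ell\mp2$ is divisible by $7$, so the upper sign holds. After a rotation, $w'=v'\diamond x$ with $v'$ of weight $m$.

By Step~1, $\Phi_{v'}\Delta_{v'}$ vanishes at all real zeros of $\Phi$. Hence $\Phi_{v'}$ is a constant multiple of $\Phi$. Compare the parts~\eqref{eq:top}, and recall that each $P$ equals $1$ at $(1,\ldots,1)$. We find $P_{v'0}=P_{v0}$ and $P_{v'1}=P_{v1}$.

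Let $\rank(C_{1}-C_{0})\le1$. By Lemma~\ref{lem:words}, $C_{v'i}$ and $C_{vi}$ have the same characteristic polynomial for $i=0,1$. By Lemma~\ref{lem:trace} below, so do $C_{v'\diamond x}$ and $C_{v\diamond x}$. Lemma~\ref{lem:words} now gives $w'\sim w$. This proves~\eqref{eq:goal}, so $\setW(A)=[w]$ on a nonempty open subset of $\bR^{d\times d}$.

\smallskip
\emph{Step 5: counting the products.}
For $\varepsilon=(\varepsilon_{0},\ldots,\varepsilon_{k-1})\in\{\pm1\}^{k}$, let $w^{\varepsilon}$ have its ones at the positions $7^{i}s$, where $0\le i<k$ and $s\equiv\varepsilon_{i}$ or $2\varepsilon_{i}\pmod 7$. The word $w^{\varepsilon}$ is $7^{i}$-periodic outside $7^{i}\bZ$. For $i<k$ it is not constant on $7^{i}\bZ$, so a block reversal of period $7^{i}$ can be aligned in only one way. For $i=k$ all alignments give the same necklace. The reversal of period $7^{i}$ changes the signs of $\varepsilon_{0},\ldots,\varepsilon_{i-1}$. Hence $[w]$ consists of the necklaces $w^{\varepsilon}$.

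A rotation taking one of these words to another must preserve $N\bZ$, so it preserves $\varepsilon_{0},\ldots,\varepsilon_{k-2}$. Changing $\varepsilon_{k-1}$ alone is a rotation. Thus $[w]$ has $2^{k-1}$ elements. They have even weight, and so they correspond to $2^{k}$ products of length $7^{k}$.

To compare multiplicities, apply Lemma~\ref{lem:words} with $A=\diag(2,1)$ and $S=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. A product with $p$ factors $A$ and $q$ factors $B$ is then $\diag(2^{p},2^{q})$. So the unordered pair $\{p,q\}$ is the same for all $2^{k}$ products. Since $p+q$ is odd, $p\ne q$, and $\tau$ interchanges the two kinds of products. \qed

\section{Proofs and auxiliary relations}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:words}}\label{ssec:words}
We start with a trace form of Levelt's rigidity theorem, see~\cite{BH}. It takes the place of Friedland's theorem in~\cite{Koz}.

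\begin{lemma}\label{lem:trace}
Let $\rank(U_{1}-U_{0})\le1$. The characteristic polynomial of $U_{x}$ depends only on $x$ and on the characteristic polynomials of $U_{0}$ and $U_{1}$. It does not change when $x$ is reversed.
\end{lemma}

\begin{proof}
Write $U_{1}=U_{0}+bc^{\tp}$ and $\mu_{j}=c^{\tp}U_{0}^{j-1}b$. For $x$ of length $s$, expanding the product gives
\[
 \tr U_{x}=\tr U_{0}^{s}+\sum_{\emptyset\ne T\subset M(x)}\ \prod_{j}\mu_{j},
\]
where $j$ runs over the gaps between cyclically consecutive points of $T\subset\bZ_{s}$. This expression is invariant under reversal. The $\mu_{j}$ are determined by
\[
 \det(I-zU_{1})/\det(I-zU_{0})=1-\sum_{j\ge1}\mu_{j}z^{j}.
\]
Now apply the trace formula to all powers of $x$.
\end{proof}

\emph{Proof of} (a)$\Rightarrow$(b). We have $C_{v\diamond x}=U_{x}$ with $U_{i}=C_{vi}=C_{i}C_{v}$, and $\rank(U_{1}-U_{0})\le1$. The word $\tilde vi$ is a rotation of the reversal of $vi$. By Lemma~\ref{lem:trace}, replacing $v$ by $\tilde v$ preserves the characteristic polynomials of $U_{0}$ and $U_{1}$, and hence that of $U_{x}$.

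\smallskip
For the other assertions we pass to the Fourier basis. Put
\[
 \hat w(j)=\frac1n\sum_{t}w_{t}\zeta^{-jt},\qquad F=F_{w}=\bigl(\hat w(j-l)\bigr)_{j,l\in\bZ_{n}} .
\]
This is the matrix of the orthogonal projection $\diag(w)$ in that basis. Consequently
\begin{equation}\label{eq:PF}
 P_{w}(h)=\det\bigl(I-F+F\diag(h)\bigr)=\sum_{T\subset\bZ_{n}}\det F[T]\prod_{j\in T}(h_{j}-1).
\end{equation}
By homogeneity, the coefficient of $h^{T}$ is $\det F[T]$ when $|T|=|M(w)|$. Condition (c) means that $F$ and $F'=F_{w'}$ have the same principal minors. In particular, it implies $|\hat w|=|\hat w'|$.

The subgroup generated by the support of $\hat w$ has order equal to the least period of $w$. So $w$ is primitive exactly when the graph of nonzero entries of $F$ is connected, and (c) preserves primitivity. For primitive $w$ and invertible diagonal $D$,
\begin{equation}\label{eq:rot}
 F'=DFD^{-1}\quad\Longrightarrow\quad w'\text{ is a rotation of }w .
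\end{equation}
Indeed, $D_{j+a}/D_{j}$ is independent of $j$ for $a$ in the support of $\hat w$, hence for all $a$. So $D$ is a multiple of a character.

Let $\kappa(X)=\rank F[X,X^{c}]$. Since $F$ is an orthogonal projection,
\[
 F[X,X^{c}]\,F[X,X^{c}]^{*}=F[X]-F[X]^{2}.
\]
Thus $\kappa(X)$ is the number of eigenvalues of $F[X]$ in $(0,1)$, and it is determined by the principal minors. By connectedness, $\kappa(X)\ge1$ for every nonempty proper $X$.

\smallskip
\emph{Irreducibility.} Let $X$ be nonempty and proper. Set $h_{j}=s$ on $X$ and $h_{j}=1$ elsewhere. Then $P_{w}=\det(I+(s-1)F[X])$, which is not a monomial in $s$ because $\kappa(X)\ge1$. Hence $P_{w}$ depends on every variable. It is also irreducible, since two nonconstant factors would be homogeneous polynomials in disjoint sets of variables.

\smallskip
\emph{Proof of} (b)$\Rightarrow$(c). Let $Z=\diag(\zeta^{j})$, $C_{0}=Z$ and $C_{1}=(I+\epsilon E)Z$. Then
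\begin{equation}\label{eq:test}
 C_{w}=I+\epsilon\sum_{t}w_{t}Z^{-t}EZ^{t}+O(\epsilon^{2})=I+\epsilon n\,(E\odot F_{w})+O(\epsilon^{2}),
\end{equation}
where $\odot$ is the entrywise product. Take $E_{jl}=h_{j}$ and let $\epsilon\to0$. By (b), $\diag(h)F$ and $\diag(h)F'$ have the same characteristic polynomial for all $h$. So the principal minors agree.

\smallskip
\emph{Proof of} (c)$\Rightarrow$(a). A \emph{cut} of a square matrix is an index set $X$ with $|X|,|X^{c}|\ge2$ for which both off-diagonal blocks have rank at most one. We use the following theorem of Loewy~\cite{Loe}.

\begin{quote}\itshape
Let $K$ be a matrix of order at least $4$ with no cut, whose directed graph of nonzero entries is strongly connected. Every matrix with the same principal minors equals $DKD^{-1}$ or $DK^{\tp}D^{-1}$ for an invertible diagonal $D$.
\end{quote}

We argue by induction on $n$. For $n\le3$ the weight determines a word up to rotation. Let $n\ge4$. The matrix $F^{\tp}$ corresponds to the mirror image of $w$. So if $F$ has no cut, Loewy's theorem and~\eqref{eq:rot} give $w'\sim w$.

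Otherwise we decompose along a minimal cut, as in~\cite{CGGR}. Let $X$ be a cut of least size. Then $|X|\le n/2$, and $X$ is also a cut of $F'$. We show that after rotations and at most one block reversal,
\begin{equation}\label{eq:samev}
 w=v\diamond x,\qquad w'=v\diamond x',\qquad\text{with $v$ of length $N-1\ge1$.}
\end{equation}

Suppose first that $X=\{j,j+a\}$. Then $F[X]$ has an eigenvalue $0$ or $1$, so $|\hat w(a)|=\hat w(0)$ or $|\hat w(a)|=1-\hat w(0)$. Accordingly, $\zeta^{at}$ is constant on $M(w)$ or on its complement. Let $N$ be the order of $a$. Then $w$ is constant outside one residue class modulo $N$. The same holds for $w'$, with the same constant. This gives~\eqref{eq:samev}.

Suppose now that $|X|\ge3$. Let $Y\ne X$ be a translate of $X$ that meets $X$. The function $\kappa$ is invariant under translation and complementation, and it is submodular~\cite[Lemma~4.3]{CGGR}. Applying submodularity to $X,Y$ and to $X,Y^{c}$ gives $\kappa(X\cap Y)=\kappa(X\setminus Y)=1$. One of these two sets is a smaller cut, a contradiction. So distinct translates of $X$ are disjoint, and we may take $X$ to be a subgroup, of order $N$.

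The rows of $F[X,X^{c}]$ are permutations of one another and are proportional. Thus $\hat w(j+a)=\chi(a)\hat w(j)$ for $a\in X$ and $j\notin X$, where $\chi$ is a character of $X$. After a rotation of $w$ we have $\chi=1$. Then $\hat w$ is the sum of an $X$-periodic function and a function supported on $X$. Inverting the Fourier transform gives $w=v\diamond x$. In the same way, after a rotation, $w'=v'\diamond x'$.

Choose $j_{0}\notin X$ with $\hat w(j_{0})\ne0$, and let $K=F[X\cup\{j_{0}\}]$. Its graph is connected. Every column of $F[X,X^{c}]$ is constant, and so is a multiple of column $j_{0}$. Hence the side of a cut of $K$ that avoids $j_{0}$ would be a cut of $F$ smaller than $X$. So Loewy's theorem applies to $K$. Column $j_{0}$ is constant and nonzero on $X$ in each of $F$, $F^{\tp}$ and $F'$, so $D$ is constant on $X$. Therefore $F'[X]$ equals $F[X]$ or its transpose. The values of $\hat w$ on $X$ determine the averages of $w$ over the classes modulo $N$. It follows that $v'=v$ or $v'=\tilde v$. Block reversals preserve (c), by the implications already proved, so we again have~\eqref{eq:samev}.

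Under~\eqref{eq:samev}, the principal submatrices of $F$ and $F'$ on $\{0,\ldots,n/N-1\}$ are $(F_{x}+mI)/N$ and $(F_{x'}+mI)/N$, where $m$ is the weight of $v$. Hence $F_{x}$ and $F_{x'}$ have the same principal minors. The word $x$ is primitive, so $x\sim x'$ by induction.

Finally, a rotation of $x$ induces a rotation of $v\diamond x$. If $x=v_{1}\diamond y$, then $v\diamond x=v_{2}\diamond y$ for a longer block $v_{2}$. Reversing $v_{2}$ gives $\tilde v\diamond(\tilde v_{1}\diamond y)$, and one more reversal gives $v\diamond(\tilde v_{1}\diamond y)$. Hence $w\sim w'$.

\smallskip
\emph{Size of a class.} Call a residue class modulo a divisor $N$ of $n$ a \emph{hole} if $w$ is $N$-periodic outside it. For $N<n$ the primitive word $w$ is not constant on a hole, so there is at most one hole modulo $N$. Thus each modulus that has a hole defines a single block reversal of the necklace. This is also true for $N=n$.

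Any two holes with moduli $N,N'<n$ meet. Otherwise assume, by symmetry, that $N\nmid N'$. For $t$ in the first hole we would have $w_{t}=w_{t+N'}=w_{t+N'+N}=w_{t+N}$, so $w$ would be constant there. By the Chinese remainder theorem we may rotate $w$ so that all these holes contain $0$. The reversal modulo $N$ is then $w\mapsto w\circ R_{N}$, where $R_{N}$ fixes the multiples of $N$ and sends every other $t$ to $-t$. The $R_{N}$ are commuting involutions of $\bZ_{n}$.

If $N\bZ$ and $N'\bZ$ are holes of $w$, then $N'\bZ$ is a hole of $w\circ R_{N}$. This is immediate when one modulus divides the other. Otherwise let $N_{0}$ be their greatest common divisor and $L$ their least common multiple. Outside $N_{0}\bZ$ the word has both periods, so $N_{0}\bZ$ is a hole. Identify $N_{0}\bZ/L\bZ$ with $\bZ_{N/N_{0}}\times\bZ_{N'/N_{0}}$. Where one coordinate is nonzero, $w$ depends on that coordinate alone. So $w$ is constant on $N_{0}\bZ\setminus L\bZ$, and $w\circ R_{N}=w\circ R_{N_{0}}$. This reduces the claim to the case of divisibility.

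Reversals can be undone, so all necklaces of $[w]$ have the same set of moduli. The corresponding reversals act on $[w]$ as commuting involutions, and $[w]$ is one orbit. Its size is therefore a power of two. \qed

\subsection{Proof of Lemma~\ref{lem:stab}}\label{ssec:stab}
Call a finite word \emph{regular} if it occurs in the periodic extension of a word of $\setV$. A word of length at least $n+1$ is regular as soon as all its subwords of $n+1$ consecutive letters are regular. Given $T$, call a word of length $2T+n+1$ \emph{bad} if its central $n+1$ letters do not form a regular word.

For some $T$, every bad word $\sigma$ satisfies $\|C_{\sigma}\|<1$. Otherwise a diagonal argument would produce a two-sided trajectory contradicting~(i). Fix this $T$, and choose $\delta>0$ with $\|C_{\sigma}\|\le1-2\delta$ for all bad $\sigma$.

For a nearby pair $(C_{0}',C_{1}')$ put
\[
 \rho'=\max_{w\in\setV}\rho(C'_{w})^{1/n},\qquad D_{i}=C_{i}'/\rho' .
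\]
As the perturbation tends to zero, $\rho'\to1$. By~(ii), for $w\in\setV$ the powers of $C_{w}$ converge to a spectral projection of norm at most $1$. The leading spectral projection of $D_{w}$ is close to it, and the leading eigenvalue has modulus at most $1$. The powers of the remaining part of $D_{w}$ decay uniformly. Hence $\sup_{j}\|D_{w}^{j}\|\le1+o(1)$.

A word without bad subwords consists of a power of a word of $\setV$ and boundedly many letters at its ends. So, for all small enough perturbations, $\|D_{\sigma}\|\le1+\delta$ if $\sigma$ has no bad subword, and $\|D_{\sigma}\|\le1-\delta$ if $\sigma$ is bad.

Scanning any word $\sigma$ from the left, cut it into $s$ bad words and $s+1$ possibly empty words without bad subwords. Then
\[
 \|D_{\sigma}\|\le(1+\delta)(1-\delta^{2})^{s}.
\]
Thus the joint spectral radius of the perturbed pair is $\rho'$, and it is attained. If a primitive word $\sigma$ has no power in $\setV$, its periodic extension contains a bad word. The number $s$ for $\sigma^{j}$ then grows linearly in $j$, so $\rho(D_{\sigma})<1$. \qed

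\subsection{Proof of Theorem~\ref{thm:nec}}
Let $L=nn'$, $\sigma=w^{n'}$ and $\sigma'=(w')^{n}$. Then $\rho(C_{\sigma})=\rho(C_{\sigma'})$ on an open set. We first show that $C_{\sigma}$ and $C_{\sigma'}$ have the same characteristic polynomial for all complex $A$.

Let $\mathscr O\subset\bC^{d\times d}$ be the Zariski open set on which $A$ is invertible and both products have simple spectra. It contains the diagonal matrix $A^{\circ}$ whose entries $a_{1},\ldots,a_{d}$ are distinct primes. Near $A^{\circ}$, number the eigenvalues $\lambda_{i}$ of $C_{\sigma}$ and $\lambda_{i}'$ of $C_{\sigma'}$ so that both equal $\pm a_{i}^{L}$ on diagonal matrices. The sign is $+$ for $i>r$.

There is a constant $c$ with $|c|=1$ such that the polynomial
\[
 \prod_{i,j,k,l}(\lambda_{i}\lambda_{j}-c\,\lambda_{k}'\lambda_{l}')
\]
in the entries of $A$ vanishes on an open subset of $\bK^{d\times d}$. For $\bK=\bR$ take $c=1$, since the square of the spectral radius is a product of two eigenvalues, possibly equal. For $\bK=\bC$, two holomorphic branches have equal moduli on an open set, so their ratio is constant. The polynomial therefore vanishes identically, and one of its factors vanishes near $A^{\circ}$. Comparing moduli at $A^{\circ}$ shows that any such relation has the form
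\begin{equation}\label{eq:rel}
 \lambda_{i}\lambda_{j}=c\,\lambda_{i}'\lambda_{j}' .
\end{equation}

Continuation along loops in $\mathscr O$ produces every permutation of the $\lambda_{i}$. To see this, fix $i\le r<j$ and vary only the $2{\times}2$ block of $A^{\circ}$ on the coordinates $i,j$. If no loop interchanged $\lambda_{i}$ and $\lambda_{j}$, they would be single-valued roots of a monic quadratic with polynomial coefficients, hence polynomials. Up to sign, their product is the $L$th power of the determinant of the block, and this determinant is irreducible. Each would then be a constant multiple of a power of it. This contradicts $\lambda_{i}=\pm a_{i}^{L}$ on diagonal blocks. The transpositions so obtained generate the symmetric group.

Put $q_{i}=\lambda_{i}/\lambda_{i}'$. Continuing~\eqref{eq:rel}, we find that either $q_{i}^{2}=c$ for all $i$, or $q_{i}q_{j}=c$ for all $i\ne j$. Since $d\ge3$, the second case implies the first. So $q_{d}$ is constant, and its value at $A^{\circ}$ is $1$. Continuing the identity $\lambda_{d}=\lambda_{d}'$ shows that every $\lambda_{i}$ is an eigenvalue of $C_{\sigma'}$. The characteristic polynomials therefore agree for all $A$. By conjugation, this holds for every involution $S$ with $r$ eigenvalues $-1$.

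Now let $E=VW^{\tp}$ with $V,W\in\bC^{L\times r}$, and let $Z$ be the matrix of order $L$ from~\eqref{eq:test}. Put
\[
 A=\begin{pmatrix}0_{r}&0\\0&Z\end{pmatrix},\qquad
 S=I-2\begin{pmatrix}I_{r}\\V\end{pmatrix}
 \begin{pmatrix}I_{r}+\frac{\epsilon}{2}W^{\tp}V&-\frac{\epsilon}{2}W^{\tp}\end{pmatrix}.
\]
Since $d\ge r+L$, we may extend $A$ by zero and $S$ by the identity to dimension $d$. Then $S$ is an involution with $r$ eigenvalues $-1$. The matrices $A$ and $SA$ are block triangular, and their only nonzero diagonal blocks are $Z$ and $(I+\epsilon E)Z$. By~\eqref{eq:test}, $E\odot F_{\sigma}$ and $E\odot F_{\sigma'}$ have the same characteristic polynomial whenever $\rank E\le r$.

Taking $E$ of rank one shows that $F_{\sigma}$ and $F_{\sigma'}$ have the same principal minors. So $\sigma$ and $\sigma'$ have the same least period, that is, $n=n'$. The submatrices on the subgroup of order $n$ are $F=F_{w}$ and $F'=F_{w'}$. By Lemma~\ref{lem:words}, $w\sim w'$.

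Finally, let $r\ge2$. Let $j_{1},\ldots,j_{s}$, with $s\ge3$, be a chordless cycle in the graph of $F$. Choose pairwise nonparallel vectors $b_{1},\ldots,b_{s}\in\bC^{2}$. Put $E_{j_{i}j_{l}}=\det(b_{i},b_{l-1})$, with indices modulo $s$, and let all other entries of $E$ be zero. Then $\rank E\le2$, $E_{j_{i}j_{i+1}}=0$ and $E_{j_{i+1}j_{i}}\ne0$.

The determinant of the resulting $s{\times}s$ block of $E\odot F$ has two terms. The diagonal term is the same for $F$ and $F'$. The other is a nonzero multiple of $\prod_{i}F_{j_{i+1}j_{i}}$, so this product is the same for $F$ and $F'$ as well. Both matrices are Hermitian and their entries have equal moduli. Splitting cycles along chords, we see that the products agree on all cycles. Hence $F'=DFD^{-1}$ for a diagonal $D$. By~\eqref{eq:rot}, $w$ and $w'$ are the same necklace. \qed

\section{Notes and comments}\label{sec:comments}

\begin{remark}
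Fixing $S$ in~\eqref{eq:pair} is only a normalization. For $r=1$ the pair is irreducible over $\bC$ for generic $A$. Indeed, if $A$ is diagonal with distinct entries and the reflection is generic, then $SAS$ has no zero off-diagonal entries. Near an irreducible pair, a matrix interchanging the two members is unique up to a scalar, and it can be scaled to an involution close to $S$. That involution is conjugate to $S$ by a matrix close to $I$. So Theorems~\ref{thm:real} and~\ref{thm:complex} yield open subsets of the set of \emph{all} permutable pairs of order $d$.
\end{remark}

\begin{remark}
The matrices $A$ and $SA$ of Lemma~\ref{lem:filter} are companion matrices, and any two companion matrices differ by a matrix of rank at most one. Lemmas~\ref{lem:stab} and~\ref{lem:words} therefore apply when the two first rows are perturbed independently. For $d\ge2\cdot7^{k}-1$ we obtain a nonempty open set of pairs of real scalar linear recurrences of order $d$ with exactly $2^{k-1}$ spectrum maximizing products. No symmetry is imposed on their coefficients.
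\end{remark}

\begin{remark}
The norm of Section~\ref{ssec:norm} is the storage function from the classical small-gain argument; see~\cite{Wil}. The additional point here is to prescribe all trajectories on which the dissipation inequality is an equality.
\end{remark}

\begin{remark}
Three questions are not settled here. The dimension in Theorem~\ref{thm:real} grows with $k$, and we do not know whether the number of persistent ties can be unbounded in a fixed dimension. Over $\bR$ we realize only the classes of Section~\ref{ssec:real}, not all reversal classes. Finally, Theorem~\ref{thm:nec} says nothing about products that are long compared with the dimension.
\end{remark}

\section{Conclusion}
The symmetry of a permutable pair has order two, but the ties it forces are not limited to two products. When the symmetry is a hyperplane reflection, all products whose switching necklaces lie in one reversal class have the same spectrum. In sufficiently high dimension, every such class is the exact set of maximizers on an open set of complex permutable pairs, and classes of unbounded size occur for real pairs. No other finite set persists in all large dimensions. For involutions with both eigenvalues multiple, and products short compared with the dimension, only the ties described in~\cite{Koz} remain.

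\end{document}
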